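# Drawing the optimum number of majority-minority districts by relaxing only compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first *Gingles* precondition asks how many compact majority-minority districts can be drawn, and a case may turn on a single district. Heuristics for this task come without guarantees, and approximation algorithms for related packing problems give up a fraction of the optimum. We show that no district has to be given up. In our model, residents are points in a square state, lines may be drawn anywhere, and districts are contiguous and exactly equal in population. Call a district *$K$-compact* if its Polsby-Popper score is at least $1/K$ and its diameter is at most $K$ times the radius of any disk that is centered in it and holds a district's population. For any population and any number of districts, we find a plan that has at least as many $K^c$-compact majority-minority districts as any plan has $K$-compact ones. Here $c$ is a large absolute constant, and the running time is polynomial in $K$ and the input size. Neither the majority requirement nor population balance is relaxed. If some plan meets the diameter condition in all of its districts, and the districts to be matched clear the majority threshold by a fraction $\eta$ of their population, then *every* district in our plan can be made $K^{c/\eta}$-compact. Some loss of compactness is unavoidable: for a certain constant $K$, it is NP-hard to match the count with Polsby-Popper scores of at least $3/(4K)$.

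## 1. Introduction

A district with area $A$ and perimeter $P$ has Polsby-Popper score $4\pi A/P^2$ (Polsby and Popper 1991). Experts use this score when arguing over the first *Gingles* precondition, under which the plaintiffs in a vote dilution case must exhibit a map with more compact majority-minority districts than the enacted one.

Belotti et al. (2025) brought the score into mathematical programming and built a heuristic for drawing such maps. It carves out one majority-minority district at a time, completes the plan, and cleans it up. They also propose drawing a majority-minority "double district" and splitting it in two by a pancake theorem. They close by asking for an understanding of the tradeoff between compactness and criteria such as minority representation, noting that existing estimates of these Pareto frontiers carry no guarantees.

The usual kind of guarantee suits this problem poorly. The dispute is often whether $m$ or $m+1$ districts can be drawn, and an algorithm that finds most of the optimum number does not settle it. An algorithm that relaxes the majority requirement does not settle it either, because 49.9% is not a majority. Compactness, by contrast, has no fixed legal threshold. So we ask whether the *entire* approximation error can be moved into compactness, with a loss that does not grow with the population or with the number of districts.

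### 1.1. Our Contributions

We show that it can. The state is a square containing $kq$ residents, given as points, some of whom belong to the minority group. A plan divides the state into $k$ contiguous polygonal districts with exactly $q$ residents each. A *$b$-district* is a district with at least $b$ minority residents. Majority-minority districts correspond to $b=\lfloor q/2\rfloor+1$.

Let $r(x)$ be the radius of the smallest closed disk around the point $x$ that holds at least $q$ residents. We measure a district $D$ by

$$\text{(inverse Polsby-Popper score)}\quad z(D)=\frac{P_D^2}{4\pi A_D},\qquad\qquad \text{(sprawl)}\quad \sigma(D)=\frac{\operatorname{diam}(D)}{\min_{x\in D}r(x)}.$$

The district is *$K$-compact* if $z(D)\le K$ and $\sigma(D)\le K$. The sprawl condition rules out, for example, a vast rural district that reaches into a tiny city populous enough for a district of its own. It places no limit on how much density varies across the state.

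Define the *Gingles number* $G(K,b)$ as the largest number of $K$-compact $b$-districts in any plan. Throughout, $K\ge2$ is an integer and $c$ is an absolute constant.

**Theorem 1.** *In time polynomial in $K$ and the input size, one can compute a number $m\ge G(K,b)$ and a plan containing $m$ $b$-districts that are $K^c$-compact. In particular,*
$$G(K,b)\le m\le G(K^c,b).$$

Thus the Pareto frontier can be traced with no error along the representation axis. Theorem 1 asks for compactness only in the districts being counted, both in the benchmark and in the output. With a margin on the minority share, we can control the other districts too.

**Theorem 2.** *Let $0<\eta<1$ be rational, and suppose that some plan has sprawl at most $K$ in every district. In time polynomial in $K^{1/\eta}$ and the input size, one can compute a plan in which all $k$ districts are $K^{c/\eta}$-compact and at least $G(K,b+\lceil\eta q\rceil)$ of them are $b$-districts.*

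Unless P = NP, the loss of compactness cannot be made arbitrarily small.

**Theorem 3.** *There is a constant $K_0$ such that, for $b=\lfloor q/2\rfloor+1$, it is NP-hard to distinguish instances with $G(K_0,b)\ge m$ from instances in which no plan has $m$ $b$-districts with $z\le\frac43K_0$.*

Our algorithm solves a linear program (LP) whose value, rounded down in each connected region, bounds $G(K,b)$ from above. It then draws that many districts in three phases.

1. *Pool*: Combine nearby fractions of districts until each has the right population.
2. *Round*: Assign residents and land integrally, keeping the boundaries short.
3. *Route*: Connect the pieces of each district so that no two districts cross.

These are theoretical results. The constant $c$ is large, the LP is solved by the ellipsoid method, and census blocks are not kept whole.

### 1.2. Outline

Section 2 reviews earlier work and fixes notation. Section 3 develops the LP. Section 4 turns its solution into districts and proves Theorem 1. Section 5 proves Theorems 2 and 3, and Section 6 concludes.

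## 2. Background and Literature Review

### 2.1. Computational Approaches

Besides the method of Belotti et al. (2025), tools for drawing many majority-minority districts include short bursts (Cannon et al. 2023) and the integer programming and local search approach of Brous and Shmoys (2025). Fravel et al. (2024) compute dual bounds on representation for particular instances. These works do not give polynomial-time approximation guarantees.

The closest guarantees concern packing subgraphs of bounded radius subject to a composition constraint, a problem studied by Dharangutte et al. (2025). For planar graphs, Chen et al. (2026) approximate the covered weight within a constant factor, or within $1+\varepsilon$ if the composition constraint is also relaxed. Their units are indivisible, and they require neither equal populations nor a full plan, so the two models are not directly comparable. Haunert et al. (2026) give a pseudopolynomial algorithm for finding one region of best Polsby-Popper score, without population constraints. To our knowledge, Theorem 1 is the first polynomial-time guarantee for the *Gingles* task that loses no district.

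Residents are also modeled as points by Cohen-Addad et al. (2018) and by Alexeev and Mixon (2024). The latter show that compact majority-minority districts almost never exist when the groups are uniformly mixed. The radius $r(x)$ appears in fair clustering (Jung et al. 2020).

### 2.2. Tools

Several ingredients come from elsewhere. Solving an LP in each connected component and moving fractional amounts over short distances is an idea from the capacitated $k$-center problem (Cygan et al. 2012, An et al. 2015). Our mesh is a graded quadtree (Bern et al. 1994). Section 3.2 adapts the guillotine subdivisions of Mitchell et al. (1998). The sliding arc in Section 4.2 is the two-measure case of Stromquist and Woodall (1985). Routing curves in parallel along a common path is standard in graph drawing (Pach and Wenger 2001). For connecting $k$ color classes without crossings, the general bounds of Bereg et al. (2015) grow with $k$, and Section 4.3 uses locality to avoid this.

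We use two results as black boxes. The first concerns rational polytopes whose vertices have polynomial encoding length. For these, polynomial-time optimization and separation are equivalent, and either one allows a given point to be written in polynomial time as a convex combination of at most $\dim+1$ vertices (Grötschel et al. 1988). The second says that the vertices of a connected graph can be listed, in polynomial time, so that consecutive vertices are at distance at most three (Sekanina 1960).

**Lemma 1.** *Given a connected graph and an integer $R\ge1$, one can find a list of vertices, called hubs, such that distinct hubs are more than $2R$ apart, every vertex is within $2R$ of a hub, and consecutive hubs are within $12R+3$ of each other.*

*Proof.* Take a maximal set of vertices that are pairwise more than $2R$ apart. Joining those within $4R+1$ of each other gives a connected graph. Apply Sekanina's theorem to it. □

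### 2.3. Terminology and Notation

The state is $\Omega=[0,1]^2$. Residents are distinct rational points in its interior, and $q\ge2$. A *district* is a polygonal region, possibly with holes, that is the closure of its connected interior. It contains exactly $q$ residents, none on its boundary. A *plan* consists of $k$ districts with disjoint interiors that cover $\Omega$.

**Lemma 2.** *If $D$ belongs to a plan, then the convex hull of each connected component of $\partial D$ contains at least $q$ residents.*

*Proof.* Since $D$ is connected, each component $U$ of $\mathbb R^2\setminus D$ has connected boundary, and each component of $\partial D$ contains some such $\partial U$. If $U$ is unbounded, the hull of $\partial U$ contains $D$. Otherwise it contains $U$, which contains the whole interior of another district. □

*Sprawl and density.* Suppose that $r_0\le r(x)\le\rho r_0$ throughout the state. Then every district of a plan has $\sigma=O(\rho^2z)$, so the Polsby-Popper score alone controls compactness. Indeed, a district contains no disk of radius $3\rho r_0$, and by Lemma 2 each component of its boundary has length at least $r_0$. Hence $A=O(\rho^2r_0P)$, which gives $\operatorname{diam}(D)\le P=O(\rho^2zr_0)$. Our theorems do not need this assumption.

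*Other state shapes.* A $\beta$-bi-Lipschitz map changes $z$ and $\sigma$ by a factor of at most $\beta^4$. So Theorems 1 and 2 extend to a polygonal state that is given with a rational piecewise linear $\beta$-bi-Lipschitz map onto a square, with $\beta^{O(1)}K$ in place of $K$ in the output guarantee and running time. For the same reason, we may assume that no resident has a dyadic coordinate. To arrange this, apply in each coordinate the map with slopes $1\pm1/p$ on the two halves of $[0,1]$, for a suitable odd prime $p$.

## 3. The LP Model

### 3.1. Cells and Windows

Call a dyadic square *crowded* if the concentric closed square with three times its side holds at least $q$ residents. Starting from $\Omega$, split every crowded square into four. The remaining squares are the *cells*. The depth is polynomial, and each depth has $O(kq)$ crowded squares, so there are polynomially many cells. Every cell holds fewer than $q$ residents. Writing $s(Q)$ for the side of cell $Q$, we have

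$$s(Q)\le r(x)\le 6s(Q)\qquad\forall x\in Q, \tag{1}$$

because $Q$ is not crowded and its parent is. Two cells are *adjacent* if they share a segment. By (1), their sides then differ by a factor of at most 4.

For $\Lambda\ge2$, a *$\Lambda$-patch* is a connected set of at most $\Lambda$ cells whose sides are within a factor $\Lambda$ of one another.

**Lemma 3.** *The union of all $\Lambda$-patches that share a cell with a given $\Lambda$-patch is a $\Lambda^{O(1)}$-patch.*

*Proof.* Let $s$ be the smallest side in the given patch. The union is connected, has diameter $O(\Lambda^3s)$, and consists of cells with sides between $s/\Lambda$ and $\Lambda^2s$. Comparing areas bounds their number. □

For a cell $w$, consider the cells $Q$ with $s(w)\le s(Q)\le6Ks(w)$ that are at distance at most $6Ks(w)$ from $w$. The *window* $W(w)$ is the connected component of this set that contains $w$. It is a $(25K)^2$-patch. The *anchor* of a district is a smallest cell that its interior meets.

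**Lemma 4.** *Let $D$ be a district with anchor $w$ and sprawl at most $K$. Every cell that its interior meets belongs to $W(w)$. If also $z(D)\le K$, then $A_D\ge s(w)^2/(4K)$ and $P_D\le19K^2s(w)$.*

*Proof.* Let $d$ be the diameter. For $x\in D$ we have $d/K\le r(x)\le d$. By (1), every cell meeting $D$ has side between $d/(6K)$ and $d$. The cells met by the interior form a connected set, which proves the first claim. The others follow from $P_D\ge2d$ and $A_D\le\pi d^2/4$. □

### 3.2. Patterns

We use two parameters, $\lambda$ and $1/\delta$. Both are fixed powers of $K$, chosen below in that order. The *core* $Q^\circ$ of a cell $Q$ is a slightly smaller concentric closed square, with side at least $(1-\delta)s(Q)$, whose interior contains all residents of $Q$.

A *network* in $Q$ is a connected finite union $\Gamma$ of horizontal and vertical segments with $\partial Q^\circ\subseteq\Gamma\subseteq Q^\circ$. Its *faces* are the components of $Q^\circ\setminus\Gamma$. Its *items* are its faces together with the residents lying on $\Gamma$. Each item $i$ has a population $p_i$, a minority population $\mu_i$, and an area $a_i$. A *labeling* gives each item at most one label, where the labels allowed in $Q$ are the cells $w$ with $Q\in W(w)$. By Lemma 3, there are $K^{O(1)}$ allowed labels.

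To optimize over labeled networks, we restrict their form. The *grid* of $Q$ consists of the sides of $Q^\circ$, the horizontal and vertical lines through its residents, and $O(1/\delta)$ further lines that make all gaps at most $\delta s(Q)$. The midlines between consecutive grid lines cut $Q^\circ$ into *tiles*, one for each grid node. A *box* is a rectangular union of tiles. The grid lines and midlines together form the *refined grid*. If the refined grid has $E$ edges, the *weight* of an edge is its length rounded up to a multiple of $s(Q)/E$.

**Definition 1 (pattern).** A *pattern* in $Q$ is a labeled network made of edges of the refined grid such that

1. its weight is at most $\lambda s(Q)$, and
2. $Q^\circ$ can be cut recursively along midlines, down to tiles, so that the network meets the boundary of every box that arises in at most eight connected pieces.

The *vector* of a pattern lists the total population, minority population, and area $(p_{Qw},\mu_{Qw},a_{Qw})$ of each label $w$. Let $Z_Q$ be the convex hull of these vectors. Erasing a label from a pattern leaves a pattern.

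**Lemma 5.** *A pattern whose vector maximizes a given linear function can be found in polynomial time.*

*Proof.* Regard "unlabeled" as one more label. Labeling the faces amounts to labeling the rectangles of the refined grid so that labels agree across every edge outside the network. We use dynamic programming. A state records:

- a box;
- the at most eight pieces in which the network meets its boundary;
- the label along each remaining arc of the boundary;
- the partition of the pieces according to connectivity inside the box;
- the weight of the network in the box.

There are polynomially many states. For each, we store the best value of a labeled edge set in the box that agrees with the state, has a recursive cutting as in Definition 1, and has no component without a boundary piece.

A tile contains at most four refined rectangles and one resident, so we treat it by enumeration. For a larger box, try every cut and every pair of states that agree along the cut. The pair determines the state of the union, and whether some component has been left without a boundary piece. The values add, since each resident is interior to exactly one tile. At the root, prescribe $\partial Q^\circ$ as the only piece, which forces the network to be connected. □

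**Lemma 6.** *Take any set of $K$-compact districts from a plan, and label the land and residents of each by its anchor. Every cell $Q$ has a pattern that reproduces the labels of all its residents exactly, and reproduces the area of each label in $Q$ up to an error of $O(\delta\lambda s(Q)^2)$.*

*Proof.* Write $s=s(Q)$. By Lemmas 3 and 4, the chosen districts whose interiors meet $Q$ lie in $K^{O(1)}$ cells. Each cell has fewer than $q$ residents, so there are $K^{O(1)}$ such districts. Let $B$ consist of $\partial Q^\circ$ and the parts of their boundaries inside $Q^\circ$. By Lemma 4, its length satisfies $|B|\le K^{O(1)}s$. Fix $\lambda$ so that $4|B|+s\le\lambda s$ always holds. By Lemma 2, no boundary component lies entirely inside $Q^\circ$, so $B$ is connected.

*Moving to the grid.* Draw an independent, uniformly random parallel line in each gap of the grid. These lines cut $Q^\circ$ into rectangles $R_v$, one for each grid node $v$, and they cross at one *sample point* in each grid rectangle. Put the grid edge $uv$ in $\Gamma$ if the common side of $R_u$ and $R_v$ meets $B$. Then $\Gamma$ contains $\partial Q^\circ$, and it is connected because $B$ is.

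Almost surely, no sample point lies on $B$, and the edges of $\Gamma$ that span a gap of width $g$ have total length at most $g$ times the number of points of $B$ on that gap's random line. Integrating over the gaps in both directions gives $\mathbb E|\Gamma|\le2|B|$. Fix such an outcome with $|\Gamma|\le2|B|$.

Give each grid rectangle the true label of its sample point. Two rectangles separated by an edge outside $\Gamma$ get the same label, so this labels the faces. Give the residents on $\Gamma$ their true labels. If a resident $v$ is not on $\Gamma$, then $B$ misses $\partial R_v$, and hence all of $R_v$. So $v$ also gets its true label. Any mislabeled land lies outside the core or within $2\delta s$ of $B$, and thus has area $O(\delta\lambda s^2)$.

*Finding the cuts.* Consider a box, and restrict attention to the grid rectangles and edges of $\Gamma$ whose nodes all lie in it. If the box has a single row or column of nodes, any cut crosses at most one edge, and we cut anywhere. Otherwise, let $X$ be the set of rectangles that have a horizontal edge of $\Gamma$ both above and below them in their column. Let $Y$ be the set of those that have a vertical edge of $\Gamma$ both to their left and to their right in their row. A rectangle's own sides count.

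By symmetry, suppose that $\operatorname{area}(X)\le\operatorname{area}(Y)$. Then, in some column, the total height of the rectangles of $X$ is at most that of the rectangles of $Y$. Cut along the midline of this column, and add the segment of the midline from its lowest crossing with $\Gamma$ to its highest. The length added is the height of $X$ in the column.

To pay for it, take each rectangle of $Y$ in the column. Charge half its height to the right side of the nearest vertical edge on its left, and half to the left side of the nearest vertical edge on its right. After the cut, the former edge is the rightmost one of its row within its box, so its right side is never charged again. The same holds for the left side of the latter. Recurse on both boxes. In total we add length at most $|\Gamma|$.

The enlarged network is connected and has weight at most $4|B|+s$. It meets the relative interior of each cut in a connected set. So it meets the boundary of each box in at most one piece per side, plus the four corners. The added segments contain no residents, and the subdivided faces keep their labels. □

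### 3.3. The Upper Bound

For a set $C$ of labels, define $\mathrm{LP}(C)$ as the value of the following program, in which patterns use only labels from $C$. The variable $x_w$ stands for the number of districts anchored at $w$.

$$
\begin{aligned}
\max\quad&\sum_{w\in C}x_w&&&&\text{(2a)}\\
\text{s.t.}\quad&\sum_{Q\in W(w)}p_{Qw}=q\,x_w&&\forall w\in C&&\text{(2b)}\\
&\sum_{Q\in W(w)}\mu_{Qw}\ge b\,x_w&&\forall w\in C&&\text{(2c)}\\
&\sum_{Q\in W(w)}a_{Qw}\ge\frac{s(w)^2}{8K}\,x_w&&\forall w\in C&&\text{(2d)}\\
&(p_{Qw},\mu_{Qw},a_{Qw})_w\in Z_Q&&\forall Q.&&\text{(2e)}
\end{aligned}
$$

By Lemma 5 and Grötschel et al. (1988), we can solve this program in polynomial time and write the solution in each cell as a convex combination of $K^{O(1)}$ patterns.

Call a label $w$ *viable* if $\mathrm{LP}(\{w\})\ge1$. Let $H$ be the graph on the viable labels in which two labels are adjacent when their windows share a cell. Set

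$$m^*=\sum_{C\text{ a component of }H}\lfloor\mathrm{LP}(C)\rfloor.$$

**Proposition 1.** $G(K,b)\le m^*$.

*Proof.* Apply Lemma 6 to the $K$-compact $b$-districts of a plan, and let $x_w$ count those anchored at $w$. Constraints (2b), (2c), and (2e) hold. By Lemma 4, the true area with label $w$ is at least $x_ws(w)^2/(4K)$. Fix $\delta$ small enough that the area errors over the window $W(w)$ total at most $s(w)^2/(8K)$. Then (2d) holds too, since $x_w$ is an integer.

Erasing all labels but one shows that every anchor is viable. Erasing the labels outside a component $C$ shows that the integer $\sum_{w\in C}x_w$ is at most $\mathrm{LP}(C)$. □

## 4. Generating Gingles Demonstration Plans

The three phases communicate through the following object.

**Definition 2 (draft).** A *$\Lambda$-draft* of $m$ districts consists of a network of length at most $\Lambda s(Q)$ in each cell $Q$, a $\Lambda$-patch $S_j$ for each $j\in\{1,\dots,m\}$, and shares $y_{ij}\ge0$ of the items, such that

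1. $\sum_jy_{ij}\le1$ for each item $i$, and $y_{ij}=0$ unless $i$ lies in a cell of $S_j$;
2. $\sum_ip_iy_{ij}=q$ for each $j$;
3. $\sum_ia_iy_{ij}\ge s(Q)^2/\Lambda$ for each $j$ and each $Q\in S_j$.

The minority population of district $j$ is $\sum_i\mu_iy_{ij}$.

In a draft, each cell belongs to $\Lambda^{O(1)}$ of the patches $S_j$. Indeed, by Lemma 3, the corresponding districts each take population $q$ from a common set of $\Lambda^{O(1)}$ cells.

### 4.1. Phase 1: Pool

Suppose that the LP solution were spread thinly along a long chain of windows. Collecting one district from it would then require a long district. Optimality prevents this.

**Proposition 2.** *One can compute a $K^{O(1)}$-draft of $m^*$ districts, each with minority population at least $b$, whose patches together contain the windows of all viable labels.*

*Proof.* Different components of $H$ use different cells, so fix a component $C$ and an optimal solution for it. Let $N[w]$ denote the closed neighborhood of $w$ in $H$. We claim that

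$$\sum_{v\in N[w]}x_v\ge1\qquad\forall w\in C.\tag{3}$$

Otherwise, erase all labels in $N[w]$. This loses less than one unit of objective value and leaves the cells of $W(w)$ without labels. Since $w$ is viable, we can fill these cells with a solution of value at least one, contradicting optimality.

Apply Lemma 1 to $C$ with $R=1$, and group the labels by their nearest hub. The group of a hub $h$ contains $N[h]$, so its $x$-values sum to at least one. Place consecutive intervals $I_w$ of length $x_w$ on the real line, starting from zero and going group by group in the order of the hubs. For $j=1,\dots,\lfloor\mathrm{LP}(C)\rfloor$ and $x_w>0$, set

$$\theta_{jw}=\frac{|I_w\cap[j-1,j]|}{x_w}.$$

Every group has length at least one, so $[j-1,j]$ overlaps at most two groups in positive length, and they are consecutive. All labels of these groups are within distance 17 of the first group's hub. Let $S_j$ be the union of the windows of all labels within that distance. By repeated use of Lemma 3, it is a $K^{O(1)}$-patch. Every group overlaps one of the chosen unit intervals, so these patches contain all windows of $C$.

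In each cell, take the union of the networks of the $K^{O(1)}$ patterns in use. This is a network of length $K^{O(1)}s(Q)$. Each of its items $i$ lies within a single item of each pattern. Let $u_{iw}$ be the total coefficient of the patterns in which that item has label $w$, and set $y_{ij}=\sum_w\theta_{jw}u_{iw}$. Then $\sum_jy_{ij}\le1$.

Since $\sum_w\theta_{jw}x_w=1$, constraints (2b)–(2d) give district $j$ population $q$, minority population at least $b$, and area at least $\min_{Q\in S_j}s(Q)^2/(8K)$. Cells outside all viable windows receive the network $\partial Q^\circ$. □

### 4.2. Phase 2: Round

In this subsection and the next, *bounded* means at most $\Lambda^{O(1)}$. Running times are polynomial in $\Lambda$ and the size of the draft.

**Lemma 7.** *Suppose that each district $j$ of a $\Lambda$-draft has minority population at least an integer $b_j$. One can compute a $\Lambda^{O(1)}$-draft with the same patches and the same property, in which all shares are 0 or 1.*

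*Proof.* Let the bounded number $t$ be an upper bound on the number of patches containing any one cell. A *chord* is a vertical segment across a core. First add a bounded number of equally spaced chords to each network, so that every face in $Q$ has area at most $s(Q)^2/(6t\Lambda^2)$. New items inherit their shares.

*Splitting few faces.* In each cell, consider all ways of sharing the faces that preserve each district's total population, minority population, and area from these faces. With one slack variable per face, this is a polytope defined by nonnegativity, one equation per face, and at most $3t$ other equations. Move to a vertex. Every face has at least one positive variable, so at most $3t$ faces have more than one. Call these faces *split*.

If $s$ is the largest side in $S_j$, the split faces in $S_j$ have total area at most $s^2/(2\Lambda)$. So district $j$ wholly owns faces of total area at least $s^2/(2\Lambda)$, and it will keep them.

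*Dividing a split face.* Suppose that a split face has $n\ge1$ residents, of whom $\mu$ are minority. Represent them by consecutive unit arcs on a circle of length $n$, in order of horizontal coordinate. For a district with share $\theta>0$, slide an arc of length $\theta n$ around the circle. Its minority content varies continuously and averages $\theta\mu$, so it equals $\theta\mu$ at some position. Give that arc to the district, remove it, and close up the circle. The minority fraction of the circle is unchanged, so we can repeat for the other districts. This preserves all populations and minority populations, and uses at most $2t$ cut points.

For each cut point, choose a resident whose closed unit arc contains it, and add a chord through that resident. The residents of the old face that lie strictly between two consecutive chords all go wholly to the same district, or all to none. So the new faces can be given integral shares. Parts of split faces without residents are left unassigned. We have added at most $6t^2$ chords per cell.

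*Assigning the remaining residents.* Now only residents on networks can have fractional shares. The shares of all residents describe a flow

$$\text{source}\to\text{resident}\to(\text{district},\text{minority status})\to\text{district}\to\text{sink}.$$

Each resident carries at most one unit. Each district $j$ carries exactly $q$ units, of which at least $b_j$ pass through its minority node. Fix all shares that are already integral. Every bound is an integer, so an integral feasible flow exists. Use it to assign the residents. □

### 4.3. Phase 3: Route

Each district now has the right residents and enough area, but its pieces are interleaved with those of other districts. If we connected the districts one at a time, each could be forced around all the detours made before it. We avoid this by working in eight rounds.

**Proposition 3.** *From a draft as in Lemma 7, one can compute pairwise disjoint simple polygons $D_1,\dots,D_m$ in the interior of $\Omega$ such that $D_j$ is a $\Lambda^{O(1)}$-compact $b_j$-district. If $m=k$ and the patches together contain every cell, these can be enlarged to a plan of $\Lambda^{O(1)}$-compact districts.*

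The proof uses the following operation on rectilinear paths. Let a directed simple path $\alpha$ be crossed transversally by some pairwise disjoint simple paths. Cut these paths at each crossing. Reconnect the two loose ends by a *hairpin*, which follows $\alpha$ closely to its head, turns around the head, and returns along the other side. Give later crossings wider hairpins. The hairpins are then nested, so the paths remain simple and pairwise disjoint, and they no longer meet $\alpha$. Each hairpin can be drawn arbitrarily close to $\alpha$, with $O(1)$ times its length and number of segments.

*Proof.* By Lemma 7, after increasing $\Lambda$, we may assume that all shares are integral. By small shifts, we keep paths, cell sides, and the gates defined below in general position.

*Step 1: Eight colors.* Let $s_j$ be the smallest side in $S_j$. The *level* of $j$ is the integer $\ell$ with $\Lambda^\ell\le s_j<\Lambda^{\ell+1}$. A patch of level $\ell$ has diameter at most $2\Lambda^{\ell+3}$, and patches that share a cell have levels differing by at most one.

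For each level $\ell$, lay down a square lattice of spacing $5\Lambda^{\ell+3}$. Assign each district of that level to a lattice square that meets its patch. Color the district by the parities of its level, its lattice row, and its lattice column. Two districts of the same color whose patches share a cell have the same level and the same lattice square.

Call the connected components of this last relation *clusters*. The cells of a cluster have sides between $\Lambda^\ell$ and $\Lambda^{\ell+2}$ and lie in a square of side $9\Lambda^{\ell+3}$. So they form a bounded patch, and the cluster has a bounded number of districts. Different clusters of the same color have no cell in common.

*Step 2: One path per cluster.* The *moat* is $\Omega$ with the cores removed. The *gate* of a cell $Q$ is a vertical segment from the bottom of $Q$ to the bottom of $Q^\circ$.

In each cell of a cluster, draw a concentric square between $\partial Q^\circ$ and $\partial Q$, leaving a small gap away from the gate. Join these curves by short bridges along a spanning tree of the cluster's cells. Walk closely around the resulting plane tree, and cut the walk open. This gives a simple path, the cluster's *spine*. It lies in the moat, has $O(1)$ segments per cell, and crosses the gate of every cell of the cluster. Spines of the same color are disjoint.

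*Step 3: Removing crossings.* Process the colors in order. For each spine $\alpha$ of the current color, apply the hairpin operation to the paths of earlier colors, which are already pairwise disjoint. The current spines are disjoint, so these operations do not interfere with one another.

After each round, every path lies in a bounded patch and every cell meets a bounded number of segments. To see this, suppose that it holds before a round. Then each current spine has a bounded number of crossings, and each hairpin has a bounded number of segments. A path is extended only along spines that it crosses, so Lemma 3 bounds its new patch. There are only eight rounds, so the final bounds are still $\Lambda^{O(1)}$. The paths stay in the moat and keep their original gate crossings.

Now replace the path of each cluster by close parallel copies, one for each of its districts. We obtain pairwise disjoint simple paths $\pi_j$, where $\pi_j$ crosses the gate of every cell of $S_j$. Each gate is crossed a bounded number of times.

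*Step 4: Collecting the items.* Fix a cell $Q$ with network $\Gamma$. Its faces are simply connected because $\Gamma$ is connected. Shrink each assigned face slightly, to a simple rectilinear polygon whose interior retains all of the face's residents and at least half of its area. These polygons, together with the assigned residents on $\Gamma$, are the *islands*. They are disjoint and have total perimeter $O(|\Gamma|)$.

Choose a tree in $\Gamma$ that contains the top of the gate, all point islands, and a boundary point of each assigned face. From each such boundary point, add a short spur reaching just inside the corresponding polygon. Let $\alpha$ go up the gate and then walk closely around this tree, touching each point island once. Then $\alpha$ is a simple path of length $O(|\Gamma|)$ that passes through each island exactly once. Draw it so close to the tree that the paths $\pi_j$ cross it only on the gate, before any island.

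Apply the hairpin operation to $\alpha$. This produces a bundle of parallel strands along $\alpha$, including at least one strand for every district that owns an island in $Q$. At each island, let one strand of its owner pass through it. Route the strands on its left around the left side of the island, and those on its right around the right side. The strands keep their order, so no crossings arise. Each strand has length $O(|\Gamma|)$, and their number is bounded. Do this in every cell.

*Step 5: The districts.* Now $\pi_j$ meets each of its own islands in one subpath, and it avoids all other islands and all other residents. Let $D_j$ be the union of its islands and a sufficiently thin strip around $\pi_j$. These are pairwise disjoint simple polygons containing exactly the assigned residents.

District $D_j$ lies in a bounded patch containing $S_j$. It has perimeter at most $\Lambda^{O(1)}s_j$ and area at least $s_j^2/(2\Lambda)$, so $z(D_j)$ is bounded. By (1), its sprawl is bounded too. The construction uses a constant number of rounds of rational axis-parallel offsets, so it takes polynomial time.

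*Step 6: Unused land.* Suppose that $m=k$ and the patches contain every cell. Then the unused land has no residents, and the interior of every cell $Q$ meets a district. Each component of the unused land in the interior of $Q$ shares a boundary segment with a district meeting that interior. Add the component to that district.

This preserves contiguity and keeps each district in its patch. The district boundaries in $Q$, together with $\partial Q$, have total length at most $\Lambda^{O(1)}s(Q)$. So the bounds on $z$ and on sprawl persist. □

### 4.4. Proof of Theorem 1

Compute $m^*$ and the draft of Proposition 2. Since the draft exists, $m^*\le k$.

Suppose first that $m^*=k$ and every cell lies in a viable window. Then Proposition 3 gives a plan of $k$ $b$-districts, all $K^{O(1)}$-compact, and we take $m=k$.

Otherwise, take $m=\min\{m^*,k-1\}$. We still have $m\ge G(K,b)$. Indeed, if $G(K,b)=k$, then $m^*=k$ by Proposition 1, and the windows of the (viable) anchors of an optimal plan contain every cell by Lemma 4. That is the first case.

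Use Proposition 3 to draw $m$ districts. They are disjoint simple polygons in the interior of $\Omega$, so their complement is connected. In this complement, draw a simple path through all remaining residents. Replace it by $k-m-1$ parallel paths, steered as in Step 4 so that each passes through its own $q$ residents, and thicken them slightly. Everything left over is connected and forms the last district. □

**Remark (voting age population).** To measure majorities among adults, let a resident contribute $+1$, $-1$, or $0$ to $\mu$ according to whether the resident is a minority adult, another adult, or a child. Only the flow step of Lemma 7 changes. There, bound each district's number of $+1$ residents below by the floor of its fractional value, and its number of $-1$ residents above by the ceiling. This lowers its total $\mu$ by less than two. So, running the algorithm with $b=2$, we obtain strict voting age majorities in as many districts as any plan has $K$-compact districts where minority adults lead by at least two people.

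## 5. Extensions and Limits

### 5.1. Making Every District Compact

The land left over by Phase 1 may be too thin to support compact districts. To repair this, each drafted district exchanges a fraction $\eta$ of itself with its surroundings.

*Proof of Theorem 2.* Apply Propositions 1 and 2 with threshold $b+\lceil\eta q\rceil$. Choose $\Lambda=K^{O(1)}$ so that the result is a $\Lambda$-draft, and so that all windows and all pairs of adjacent cells are $\Lambda$-patches.

Form a graph on the cells by joining two cells when they lie in a common $\Lambda$-patch. It is connected. By Lemma 3, its degrees are $\Lambda^{O(1)}$, so a ball of radius $R$ is a $\Lambda^{O(R)}$-patch. By the hypothesis and Lemma 4, every cell lies in a window with at least $q$ residents. So every ball of radius one holds at least $q$ residents.

Let $T=\lceil2/\eta\rceil$ and $R=3T+1$, and take hubs $h_1,\dots,h_n$ from Lemma 1. Form one group of shares for each hub. The unused share of each item goes to the hub nearest its cell. All shares of a drafted district go to the hub nearest one chosen cell of its patch. Then group $g$ contains every item within distance $R-1$ of $h_g$ in full.

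Let group $g$ have population $qv_g$ and contain $m_g\le v_g$ drafted districts. If $n\ge2$, a shortest path from $h_g$ to another hub supplies $T$ disjoint balls of radius one within distance $R-1$ of $h_g$. Hence $v_g\ge T$.

Let $f_g$ be the fractional part of $v_1+\dots+v_g$, so that $f_0=f_n=0$. Then $f_g/v_g\le\eta/2$ for every $g$, including when $n=1$. Divide the shares of group $g$ as follows.

- A fraction $f_g/v_g$ of every share is exported to group $g+1$.
- Each drafted district keeps a fraction $1-\eta$ of its original shares.
- The rest, together with the import from group $g-1$, forms a *reserve*.

The number $k_g=v_g+f_{g-1}-f_g$ is an integer greater than $v_g-1$, so $k_g\ge m_g$. Also, $\sum_gk_g=k$. The reserve has population

$$q\bigl(k_g-(1-\eta)m_g\bigr)=m_g\cdot\eta q+(k_g-m_g)\cdot q.$$

Divide it proportionally, giving population $\eta q$ to each drafted district and population $q$ to each of $k_g-m_g$ new districts. We now have $k$ fractional districts of population $q$. Each drafted district has lost at most $\eta q$ of its minority population, so it retains at least $b$.

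Every district of group $g$ lies in the ball of radius $14R+4$ around $h_g$. Take this ball as its patch. These are $K^{O(1/\eta)}$-patches that together contain every cell, and hence $k_g\le K^{O(1/\eta)}$. The reserve contains at least a fraction $\eta/2$ of each item of $h_g$, and each district receives at least a fraction $\eta/k_g$ of the reserve. Its area is therefore at least $s(h_g)^2/K^{O(1/\eta)}$.

So we have a $K^{O(1/\eta)}$-draft of $k$ districts. Apply Proposition 3, with $b_j=b$ for the drafted districts and $b_j=0$ for the others. □

### 5.2. Complexity of Matching the Count

*Proof of Theorem 3.* It is NP-hard to decide whether the vertices of a grid graph, given with its embedding, can be partitioned into three-vertex paths (van Bevern et al. 2017).

Replacing an edge $vv'$ by a path $v,e_1,e_2,e_3,v'$ does not change the answer. The part containing $e_2$ is either $\{e_1,e_2,e_3\}$ or, up to symmetry, $\{e_2,e_3,v'\}$. The former corresponds to not using the edge. The latter forces a part $\{x,v,e_1\}$ and corresponds to the path $x,v,v'$. So, after scaling by four, we may assume that the graph has vertex set $V\subset\mathbb Z^2$, that adjacency means distance one, that there is no 4-cycle, and that $|V|=3m$.

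*Construction.* Fix a small constant $a>0$, and then a much smaller constant $h>0$ with $1/h$ an integer. Choose an integer $u$ with $a\le(3u-1)h^2\le a+3h^2$. Set

$$q=6u-1,\qquad b=3u,\qquad K_0=\left\lceil\frac{4.01^2}{4\pi a}\right\rceil.$$

Up to scaling, the state is a square with integer corners that contains $V$ with a margin of 10. Put one non-minority resident at the center of each square of the lattice $h\mathbb Z^2$. Put $u$ minority residents within $h/10$ of each vertex of $V$. To make the population divisible by $q$, add fewer than $q$ non-minority residents near a corner of the state, at most one per lattice square.

*A partition gives districts.* For each three-vertex path, take the strip of half-width $h/4$ around its two edges. Add a nearly square block of $3u-1$ lattice squares with a corner at the middle vertex. This is a $b$-district with area at least $a$ and perimeter at most $4+O(\sqrt a)$. Throughout it we have $r(x)=\Omega(\sqrt a)$, so its sprawl is $O(1/\sqrt a)$. For small $a$, these districts are disjoint and $K_0$-compact. They extend to a plan as in Section 4.4, so $G(K_0,b)\ge m$.

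*Districts give a partition.* Suppose that a plan has $m$ $b$-districts with $z\le\frac43K_0$. There are only $3um$ minority residents, so each of these districts has exactly $3u$ minority residents and $3u-1$ others.

Fix one of them. By Lemma 2, each component of its boundary has length at least $h$, so the lattice squares meeting its boundary have total area $O(hP)$. At most $3u-1$ lattice squares lie entirely inside it. Hence $A\le a+O(hP)$, and

$$P^2\le4\pi\cdot\tfrac43K_0\cdot\bigl(a+O(hP)\bigr).$$

For small $a$ and sufficiently small $h$, this gives $P<4.64$.

The perimeter of a district is at least that of any triangle on three of its points. Three distinct integer points that do not form a unit-step path span a (possibly degenerate) triangle of perimeter at least $1+\sqrt2+\sqrt5>4.65$. So any three vertices from which the district takes minority residents form a path. Four such vertices would form a 4-cycle. The district therefore takes all of the minority residents at the three vertices of one path. The $m$ paths partition $V$. □

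## 6. Conclusion and Future Work

Packing compact majority-minority districts is NP-hard, yet the optimum count can be matched in polynomial time for fixed $K$, provided that lines may be drawn freely and compactness includes a bound on sprawl. Population equality, contiguity, and the majority requirement all hold exactly. Only compactness is relaxed, by an amount that does not depend on the population or on the number of districts. The key fact is inequality (3): wherever one district could be drawn, an optimal fractional solution already has a whole district's worth nearby.

Several questions remain. There is a wide gap between the factor $4/3$ in Theorem 3 and the polynomial loss in Theorem 1, and we do not know whether a constant factor independent of $K$ suffices. We also do not know whether the sprawl condition can be dropped for arbitrary populations, or whether the margin in Theorem 2 can be dropped when all districts of the benchmark plan are compact. Finally, a version of the LP whose patterns are built from whole precincts could be tested as a dual bound for the plans of Belotti et al. (2025).
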